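# The Second-Order Minimax Risk for the Population Curve in Nonparametric Mixed-Effects Models with Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When subjects are measured often, efficient estimators of the population curve in the model $y_{ij}=\eta(t_{ij})+v_i(t_{ij})+\varepsilon_{ij}$ share their leading risk with the average of $m$ completely observed curves. They differ only in the next term. We find the best possible value of that term, constant included, for integrated squared error over a Sobolev ball of order $r$. We assume a Gaussian model, smooth non-polynomial random effects (a trace-class condition), iid visit times with known density, and comparable numbers of visits that tend to infinity. The lower bound holds for any numbers of visits. The term changes sign at a second phase transition, at order $m^{1+1/r}$ visits per subject. Below the transition a linear estimator attains the bound. At and above it no linear estimator does, whatever its kernel weights or working covariance. A nonlinear estimator attains the bound throughout, even if the variance components are only known to lie in a compact set.

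**Key Words:** Dirichlet Eigenvalue; Longitudinal Data; Minimax Lower Bound; Nonparametric Mixed-Effects Model; Pinsker Constant; Second-Order Efficiency.

## 1 Introduction

The precision of a longitudinal study is limited both by its number of subjects and by its number of visits. A standard framework for separating the two is the nonparametric mixed-effects (NPME) model

$$y_{ij}=\eta(t_{ij})+v_i(t_{ij})+\varepsilon_{ij},\qquad i=1,\ldots,m,\quad j=1,\ldots,n_i. \tag{1.1}$$

Here $\eta$ is the population curve and $\varphi_i=\eta+v_i$ is the curve of subject $i$. The random effect $v_i$ has covariance function $\gamma$ and covariance operator $\Gamma$. The errors have variance $\sigma^2(t)$, and the times have density $f$ on $[0,1]$. Put $N=\sum n_i$ and $\bar n=N/m$. If the $\varphi_i$ were observed completely, their average would have integrated risk $\operatorname{tr}\Gamma/m=\int\gamma(t,t)\,dt/m$.

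Wu and Zhang (2002) and Park and Wu (2004) fitted (1.1) by local polynomial mixed models. For $n_i\to\infty$, Theorems 4.1 and 4.2 of Park and Wu give both methods the same leading variance $\gamma(t,t)/m$. A bandwidth must therefore be chosen from the lower-order terms. Park and Wu balance the squared bias against a remainder bound and arrive at the order $(m^2\tilde n)^{-1/9}$, where $\tilde n$ is the harmonic mean of the $n_i$. This leaves an excess of order $(m^2\tilde n)^{-4/9}$. They also suggest looking for better estimators by placing the kernel weights differently in the likelihood. Their work raises two questions: how small can the excess be, and can any weighting achieve the minimum?

Later work does not answer these questions. Cai and Yuan (2011) obtained the minimax order $m^{-1}+N^{-2r/(2r+1)}$ for smoothness $r$, and Zhang and Wang (2016) analyzed local linear smoothers across the resulting transition at $\bar n\asymp m^{1/(2r)}$. Kassi and Patilea (2025) gave upper bounds with explicit constants. Further rate results appear in Gupta and Sriperumbudur (2026) and Patilea and Saidi (2026). To our knowledge, no existing lower bound for (1.1) determines the order or the sign of the excess in the dense regime.

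In this article we determine the excess exactly. Let

$$R=\inf_{\hat\eta}\sup_{\eta\in\mathcal W}E\int_0^1(\hat\eta-\eta)^2,\qquad \mathcal W=\Big\{\eta\in H^r[0,1]:\int_0^1(\eta^{(r)})^2\le L^2\Big\},$$

where $r\ge1$ is an integer and $L>0$. For the Gaussian model with smooth random effects and comparable $n_i\to\infty$ (assumptions a–d in Section 4), we prove that

$$R=\frac{\operatorname{tr}\Gamma}{m}+\min_{h>0}\Big\{L^2h^{2r}-\frac{2\beta h^r}{m}+\frac{c_r\nu}{Nh}\Big\}+o(\rho), \tag{1.2}$$

where

$$\rho=N^{-2r/(2r+1)}+m^{-2},\qquad \nu=\int_0^1\frac{\sigma^2}{f},\qquad c_r=\frac{2r^2}{\pi(r+1)(2r+1)}.$$

The number $\beta^2$ is a principal Dirichlet eigenvalue, possibly in infinitely many dimensions, determined by the operator $B:g\mapsto(\Gamma g)^{(r)}$. For linear estimators, (1.2) holds with $\beta$ replaced by the trace norm of $B$, which is strictly smaller.

The closest earlier results concern other models. The first and third terms in braces give the bound of Pinsker (1980); for its regression versions see Golubev and Nussbaum (1990) and Efromovich and Pinsker (1996). Dirichlet eigenvalues, and shrinkage along the logarithmic gradient of the eigenfunction, come from the work of Levit (1980) and Bickel (1981) on a bounded normal mean of fixed dimension. Second-order minimax theory was developed for sequence models by Belitser and Levit (1995) and for distribution functions by Golubev and Levit (1996). That smoothing can reduce the between-subject variance goes back to Hart and Wehrly (1986).

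In (1.1) the Pinsker and Dirichlet effects occur together, and they do not simply add. The roughness that $\eta$ spends at high frequencies can be estimated, and it is then unavailable at low frequencies. Our estimator uses this information to decide how strongly to shrink the low frequencies.

Sections 2 and 3 construct the estimators. Section 4 states the theorems, Section 5 gives an example, and Section 6 discusses the scope of the results.

## 2 Methods of Estimation

### 2.1 Series Approximation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1$ for the trace norm. Let $e_1,e_2,\ldots$ be the orthonormal basis that diagonalizes the smoothing spline penalty:

$$\|g^{(r)}\|^2=\sum_k a_k^2\langle g,e_k\rangle^2,\qquad 0=a_1=\cdots=a_r<a_{r+1}\le\cdots.$$

Its first $r$ elements span the polynomials of degree below $r$. Put $\theta_k=\langle\eta,e_k\rangle$, $\Gamma_{kl}=\langle e_k,\Gamma e_l\rangle$ and $A=\operatorname{diag}(a_k)$. Let $A_K$ and $\Gamma_K$ be the leading $K\times K$ blocks, and let $B_K=A_K\Gamma_K$. The operators $A\Gamma$ and $B$ have the same singular values. If $B$ is of trace class, then $\|A\Gamma-B_K\|_1\to0$.

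### 2.2 Individual Curve Estimation

Split the visits of subject $i$ at random into two halves, and compute a pilot curve from each half as follows. Arrange $2r^2$ of its visits at random in $2r$ groups of size $r$. Select the group whose times have the largest minimal gap (the first group if $r=1$). Let $\hat q$ be the polynomial of degree below $r$ that interpolates the responses in that group. The pilot is

$$\tilde\varphi=\hat q+\sum_{k\le\sqrt{n_i}}\operatorname{ave}_j\Big[\{y_{ij}-\hat q(t_{ij})\}\frac{e_k(t_{ij})}{f(t_{ij})}\Big]e_k, \tag{2.1}$$

where the average is over the remaining visits of that half. The polynomial $\hat q$ serves only to make the error independent of the polynomial part of $\eta$.

Let $\tilde\varphi_{ij}$ be the pilot from the half that does not contain visit $j$. We estimate $\langle\varphi_i,e_k\rangle$ by one refitting step on the residuals:

$$\hat\varphi_{ik}=\frac1{n_i}\sum_{j=1}^{n_i}\Big[\langle\tilde\varphi_{ij},e_k\rangle+\{y_{ij}-\tilde\varphi_{ij}(t_{ij})\}\frac{e_k(t_{ij})}{f(t_{ij})}\Big]. \tag{2.2}$$

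This is a control variate construction. Related devices are used by Wang (2003) and Kassi and Patilea (2025).

### 2.3 Population Curve Estimation

We pool the subjects in two ways:

$$X_k=\frac1m\sum_i\hat\varphi_{ik},\qquad Y_k=\sum_i\frac{n_i}{N}\hat\varphi_{ik}. \tag{2.3}$$

The first is used at low frequencies, where between-subject variation dominates, and the second at high frequencies.

## 3 Bandwidth Selection and Shrinkage Algorithm

### 3.1 Bandwidth Selection

Let $M\ne0$ be a matrix or trace-class operator with positive singular values $b_1\ge b_2\ge\cdots$. For each integer $d$ with $1\le d\le\operatorname{rank}M$, let $\mathbb B_d$ be the open unit ball of $\mathbb R^d$ and define

$$\Lambda_d=\inf\Big\{4\sum_{k\le d}b_k^2\int(\partial_k\psi)^2:\ \psi\in H_0^1(\mathbb B_d),\ \int\psi^2=1\Big\},\qquad \beta(M)=\sup_d\Lambda_d^{1/2}. \tag{3.1}$$

The two constants of the problem are

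$$\beta=\beta(B),\qquad \alpha=\|B\|_1.$$

Lemma A.1 shows that $\alpha<\beta\le\pi\alpha$ and that $\beta(\cdot)$ is continuous in trace norm.

For $\mu>0$ let

$$\Phi(h;\mu)=L^2h^{2r}-\frac{2\mu h^r}{m}+\frac{c_r\nu}{Nh},\qquad \Psi(\mu)=\min_{h>0}\Phi(h;\mu).$$

Writing $\kappa=h^r$, the minimizing bandwidth is the unique solution of

$$L^2=\frac{\mu}{m\kappa}+\frac{c_r\nu}{2rNh\kappa^2}. \tag{3.2}$$

Both terms are at most $L^2$, and one is at least $L^2/2$. Hence, for $\mu$ and $\nu$ in compact subsets of $(0,\infty)$,

$$m^{-1}\le C\kappa,\qquad (Nh)^{-1}\le C\kappa^2,\qquad \kappa^2\asymp\rho. \tag{3.3}$$

In particular, changing $\mu$ and $\nu$ by at most $\epsilon$ changes $\Psi$ by at most $C\epsilon\rho$.

### 3.2 Shrinkage Algorithm

Fix a small $\epsilon>0$, and put $J=\lfloor\epsilon\rho^{-1/(2r)}\rfloor$ and $J'=\lfloor\epsilon^{-1}\rho^{-1/(2r)}\rfloor$. The symbol $\sum'$ denotes summation over indices in $(J,J']$.

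**Step I:** Choose $K$ with $|\beta(B_K)-\beta|<\epsilon$. Put $\mu=\beta(B_K)-\epsilon$ and obtain $h$ from (3.2).

**Step II:** Take a singular value decomposition $B_K=\sum_{k\le d}b_ku_k\phi_k^T$ with $d=\operatorname{rank}B_K$. Let $\psi$ be the positive Dirichlet eigenfunction of $-4\sum b_k^2\partial_k^2$ on the ball of radius $\beta(B_K)/\mu>1$ in $\mathbb R^d$. It is smooth in the interior, and its eigenvalue is $\mu^2$. For $x\in\mathbb R^K$ with $|x|^2\le w$ and $\epsilon\le w\le L^2+\epsilon$, define

$$G(x,w)=\frac2{\sqrt w}\sum_{k\le d}b_k\,(\partial_k\log\psi)\Big(\frac{u_1^Tx}{\sqrt w},\ldots,\frac{u_d^Tx}{\sqrt w}\Big)\phi_k.$$

Extend $G$ to a smooth, compactly supported map on $\mathbb R^{K+1}$. Since $\partial_k^2\log\psi+(\partial_k\log\psi)^2=\partial_k^2\psi/\psi$, on the original domain we have

$$2\operatorname{tr}\{D_xG(x,w)B_K\}+|G(x,w)|^2=-\mu^2/w. \tag{3.4}$$

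**Step III:** With $W_k=\min(a_k^2,\kappa^{-2})$, estimate the roughness left for the low frequencies by

$$\hat w=L^2+\epsilon-{\sum}'W_k(Y_k^2-\nu/N).$$

**Step IV:** With $\mathbf X=(X_1,\ldots,X_K)^T$, return $\hat\eta=\sum_{k\le J'}\hat\theta_ke_k$, where

$$(\hat\theta_1,\ldots,\hat\theta_K)^T=\mathbf X+\frac1mG(A_K\mathbf X,\hat w),\qquad 
\hat\theta_k=\begin{cases}X_k,&K<k\le J,\\ (1-\kappa a_k)_+Y_k,&J<k\le J'.\end{cases}$$

The *linear version* chooses $K$ with $\big|\|B_K\|_1-\alpha\big|<\epsilon$, takes $\mu=\|B_K\|_1$, and omits Steps II and III. Its first $K$ coefficients are $\mathbf X-\kappa UA_K\mathbf X$, where $U$ is an orthogonal matrix with $\operatorname{tr}(UB_K)=\|B_K\|_1$.

## 4 Large Sample Theory

All limits are taken as $m\to\infty$ with $r,L,f,\gamma,\sigma$ fixed. The $n_i$ are nonrandom and may depend on $m$. We use the following assumptions.

a. The $t_{ij}$ are iid with a known, continuous, positive density $f$ on $[0,1]$.

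b. The $v_i$ are iid centered Gaussian processes with continuous covariance $\gamma$. Also $\varepsilon_{ij}=\sigma(t_{ij})Z_{ij}$, where $\sigma$ is continuous and positive and the $Z_{ij}$ are iid $N(0,1)$. The times, the $v_i$ and the $Z_{ij}$ are independent.

c. $\Gamma$ maps $L^2$ into $H^r$, and $B$ is nonzero and of trace class.

d. $\bar n\to\infty$, and the ratios $n_i/\bar n$ are bounded away from zero and infinity.

Assumption c holds if $v_i\in H^r$, $E\|v_i^{(r)}\|^2<\infty$, and $v_i$ is not almost surely a polynomial of degree below $r$. Indeed, then $B=E[v_i^{(r)}\otimes v_i]$ and $\|B\|_1\le E\|v_i^{(r)}\|\|v_i\|$.

An estimator is called *linear* if it is affine in the responses, with coefficients that may depend in any way on the times and on $f,\gamma,\sigma$. Let $R_{\rm lin}$ be the minimax risk in this class. The class contains every kernel weighting of Park and Wu (2004), and the estimators of Wu and Zhang (2002), Lin and Carroll (2000) and Wang (2003) for (1.1), provided that bandwidths and working covariances do not depend on the responses. Versions tuned by cross-validation or the EM algorithm are subject to the bound for $R$.

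**Theorem 4.1 (Lower bounds)** *Under assumptions a–c, for arbitrary $n_i\ge1$, and even if $\gamma$ and $\sigma$ are known,*

$$R\ge\frac{\operatorname{tr}\Gamma}{m}+\Psi(\beta)-o(\rho),\qquad R_{\rm lin}\ge\frac{\operatorname{tr}\Gamma}{m}+\Psi(\alpha)-o(\rho).$$

**Theorem 4.2 (Sharpness)** *Under assumptions a–d, with $\gamma$ and $\sigma$ known,*

$$R=\frac{\operatorname{tr}\Gamma}{m}+\Psi(\beta)+o(\rho),\qquad R_{\rm lin}=\frac{\operatorname{tr}\Gamma}{m}+\Psi(\alpha)+o(\rho).$$

*The two estimators of Section 3.2 attain these risks when $\epsilon\to0$ sufficiently slowly.*

**Theorem 4.3 (Second phase transition)** *Under the assumptions of Theorem 4.2, suppose that $\bar n/m^{1+1/r}\to\lambda\in[0,\infty]$.*

*(i) (Case I: $\lambda=0$) Both $R-\operatorname{tr}\Gamma/m$ and $R_{\rm lin}-\operatorname{tr}\Gamma/m$ are asymptotic to*

$$\{(2r+1)L^2\}^{1/(2r+1)}\Big\{\frac{r\nu}{\pi(r+1)N}\Big\}^{2r/(2r+1)}.$$

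*(ii) (Case II: $0<\lambda<\infty$)*

$$m^2\Big(R-\frac{\operatorname{tr}\Gamma}{m}\Big)\to\min_{u>0}\Big\{L^2u^2-2\beta u+\frac{c_r\nu}{\lambda u^{1/r}}\Big\}.$$

*The limit is positive for $\lambda<\lambda^*(\beta)$ and negative for $\lambda>\lambda^*(\beta)$, where*

$$\lambda^*(\mu)=\frac{r\nu}{\pi(r+1)}\Big\{\frac{(2r+1)L^2}{2r+2}\Big\}^{1+1/r}\mu^{-2-1/r}.$$

*(iii) (Case III: $\lambda=\infty$) $m^2(R-\operatorname{tr}\Gamma/m)\to-\beta^2/L^2$.*

*Parts (ii) and (iii) hold for $R_{\rm lin}$ with $\alpha$ in place of $\beta$. Consequently $R_{\rm lin}-R=o(\rho)$ if and only if $\lambda=0$.*

For $r=2$, the bandwidth (3.2) has order $N^{-1/5}+m^{-1/2}$. The scale $\rho=N^{-4/5}+m^{-2}$ of the excess is of smaller order than $(m^2\tilde n)^{-4/9}$ whenever $m^{1/4}\ll\bar n\ll m^{5/2}$. For larger $\bar n$ the minimax excess is negative. The constant involves the arithmetic mean of the $n_i$, not the harmonic mean. Its noise level is $\sigma^2(t)$, not the total variance $\gamma(t,t)+\sigma^2(t)$ that appears for pooled smoothers (Zhang and Wang, 2016).

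To see how the two classical effects interact, let $P(u)=\inf_h\{uh^{2r}+c_r\nu/(Nh)\}$ be Pinsker's risk for squared radius $u$. The inequality $\kappa^2w+\beta^2/(m^2w)\ge2\beta\kappa/m$ and equation (3.2) give

$$\Psi(\beta)=\max_{0<w\le L^2}\Big\{P(L^2-w)-\frac{\beta^2}{m^2w}\Big\}.$$

In Case II this is smaller than $P(L^2)-\beta^2/(m^2L^2)$ by a term of order $m^{-2}$.

The next theorem shows that estimating the variance components costs nothing at this order.

**Theorem 4.4 (Unknown variance components)** *Assume a and d. Let $\mathcal G$ be a set of pairs $(\gamma,\sigma)$ satisfying b and c that is compact in the norm $\sup|\gamma|+\|B\|_1+\sup|\sigma|$. There are estimators, constructed from $r,L,f$ and $\mathcal G$ alone, whose maximum risk over $\mathcal W$ is at most $\operatorname{tr}\Gamma/m+\Psi(\beta)+o(\rho)$, uniformly on $\mathcal G$.*

Finally, the trace-class condition cannot be dropped.

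**Theorem 4.5** *Assume a, b and d, and let $\liminf\bar n/m^{1+1/r}>0$. If $\Gamma$ maps $L^2$ into $H^r$ but $B$ is not of trace class, then $m^2(R_{\rm lin}-\operatorname{tr}\Gamma/m)\to-\infty$.*

Complete proofs are in the Appendix.

## 5 An Example

The simulations of Park and Wu (2004) use $\gamma(s,t)=\sigma_0^2+\cos2\pi(s-t)$. Take this covariance, $r=2$, and a design satisfying a and d. Then $B$ has two positive singular values, both equal to $2\pi^2$, and (3.1) is the Dirichlet problem on a disc. Hence

$$\alpha=4\pi^2,\qquad\beta=4\pi^2j_0,$$

where $j_0=2.4048\ldots$ is the first zero of the Bessel function $J_0$.

In Case III, the largest uniform gain over the average of completely observed curves is $j_0^2\approx5.78$ times the largest linear gain. By Case II, the best linear estimator asymptotically needs

$$\lambda^*(\alpha)/\lambda^*(\beta)=j_0^{5/2}\approx8.97$$

times as many visits as the best estimator in order to match that average. Neither ratio depends on $L,f,\sigma$ or $\sigma_0$. When $B$ has rank one, the two ratios are $\pi^2$ and $\pi^{5/2}\approx17.5$. By Lemma A.1 these are the largest values possible for $r=2$.

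## 6 Concluding Remarks

Theorem 4.1 limits what any refinement of local likelihood or backfitting can gain for the population curve. Under a–d the limit is attained, and from the second transition onward it cannot be attained by a choice of weights alone.

The results concern the maximum integrated risk over $\mathcal W$, whereas the theorems of Park and Wu are pointwise. Our comparison with their bandwidth is therefore one of orders only. The upper bounds use $r$, $L$ and $f$. The nonlinear estimator is designed to prove sharpness, and we make no claim about its performance in small samples.

## Appendix

Constants $C$ do not depend on $m$, $\epsilon$ or $\eta\in\mathcal W$. The symbols $O$ and $o$ refer to fixed $\epsilon$ and are uniform over $\mathcal W$.

**Lemma A.1** *In the notation of (3.1), $\|M\|_1<\beta(M)\le\pi\|M\|_1$, and $\beta(\cdot)$ is continuous in trace norm at each $M\ne0$. For every $\epsilon>0$ there is a random sequence $(x_k)$ with $\sum x_k^2\le1$ and $\sum b_k^2I_k\le\beta(M)^2+\epsilon$, where $I_k$ is the Fisher information of its law for translation of $x_k$.*

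**Proof** Slicing the ball shows that $\Lambda_d$ is nondecreasing. Put $T_d=\sum_{k>d}b_k$ and take $0<u<1$. Give $(x_1,\ldots,x_d)$ the density $\psi^2$, where $\psi$ is a smooth, compactly supported near-minimizer in (3.1), rescaled to radius $\sqrt{1-u}$. Independently give each $x_k$, $k>d$, the density $\ell_k^{-1}\cos^2\{\pi x/(2\ell_k)\}$ on $[-\ell_k,\ell_k]$, with $\ell_k^2=ub_k/T_d$. This density has information $\pi^2/\ell_k^2$.

Then $\sum x_k^2\le1$, and $\sum b_k^2I_k$ is arbitrarily close to $\Lambda_d/(1-u)+\pi^2T_d^2/u$. The infimum of this expression over $u$ is $(\Lambda_d^{1/2}+\pi T_d)^2$. Taking $T_d$ small proves the last assertion. The square roots of the finite-dimensional densities are admissible in (3.1), so

$$\Lambda_d^{1/2}\le\beta(M)\le\Lambda_d^{1/2}+\pi T_d.$$

Since $\Lambda_1=\pi^2b_1^2$, this gives $\beta(M)\le\pi\|M\|_1$. It also gives continuity, because $\Lambda_d$ and $T_d$ are continuous in $M$ wherever $b_d>0$.

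For the strict inequality, put $T=\|M\|_1$. For admissible $\psi$, integration by parts gives

$$4b_k^2\int(\partial_k\psi)^2+T^2\int x_k^2\psi^2-2b_kT=\int(2b_k\partial_k\psi+Tx_k\psi)^2\ge0.$$

For $k=1$ write $\psi=e^{-Tx_1^2/(4b_1)}g$. By the Poincaré inequality on $[-1,1]$, the last integral is at least

$$4b_1^2e^{-T/(2b_1)}\int(\partial_1g)^2\ge\pi^2b_1^2e^{-T/(2b_1)}.$$

Sum over $k\le d$, use $|x|\le1$, and let $d$ increase to the rank. We obtain $\beta(M)^2\ge T^2+\pi^2b_1^2e^{-T/(2b_1)}$. ∎

**Lemma A.2** *We have $a_k\sim(\pi k)^r$. The corresponding numbers for $H_0^r$ on an interval of length $1/Q$ are asymptotic to $(\pi Qk)^r$. The $e_k$ are uniformly bounded, and $\nu_k:=\int e_k^2\sigma^2/f\to\nu$.*

**Proof** These facts are classical, and we include a short proof. The periodic Sobolev space has trigonometric eigenfunctions and lies between $H_0^r$ and $H^r$, with finite codimension at each inclusion. The min–max principle and rescaling give the first two claims.

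If $a_k=\omega^r>0$, then $(-1)^re_k^{(2r)}=\omega^{2r}e_k$, and the derivatives of orders $r,\ldots,2r-1$ vanish at both endpoints. Thus

$$e_k(t)=p_0\cos(\omega t+t_0)+\sum_{j<r}\{p_je^{z_j\omega t}+p_j'e^{z_j\omega(1-t)}\},$$

where the $z_j$ are the roots of $z^{2r}=(-1)^r$ with negative real part. The first $r-1$ conditions at $0$ form an invertible Vandermonde system. They give $|p|\le C(|p_0|+e^{-c\omega}|p'|)$ for the vectors $p=(p_j)_{j\ge1}$ and $p'=(p_j')$, with some $c>0$. The symmetric bound holds at $1$. Hence $|p|+|p'|\le C|p_0|$ for large $k$, and $\|e_k\|=1$ forces $p_0^2\to2$. Boundedness follows, and the Riemann–Lebesgue lemma gives $\nu_k\to\nu$. ∎

For any nonnegative sequence $a_k\sim(\pi Qk)^r$, Riemann approximation gives, as $h\to0$,

$$h\sum_k(1-\kappa a_k)_+^2\to\frac{c_r}{Q},\qquad h\sum_k\kappa a_k(1-\kappa a_k)_+\to\frac{c_r}{2rQ}. \tag{A.1}$$

The limit of $h\sum(1-\kappa a_k)_+$ is the sum of these two limits.

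**Proof of Theorem 4.1** Take $\mu=\beta$ for $R$ and $\mu=\alpha$ for $R_{\rm lin}$. Let $h$ solve (3.2), put $w=\mu/(m\kappa)$, and fix a small $\epsilon>0$.

*The prior.* Choose an orthonormal basis $(\phi_k)$ of $L^2$ consisting of right singular vectors of $B$ and a basis of its kernel. Write $B\phi_k=b_ku_k$, where the $u_k$ with $b_k>0$ are orthonormal. Let $\mathcal I$ denote $r$-fold integration from $0$. Then

$$\Gamma\phi_k=b_k\mathcal Iu_k+q_k,$$

where $q_k$ is a polynomial of degree below $r$. We have $\sum\|q_k\|^2<\infty$, because $\Gamma$ and $\mathcal IB$ are Hilbert–Schmidt.

Choose a step function $\underline\nu$ on $Q$ equal intervals such that

$$(1-2\epsilon)\sigma^2/f\le\underline\nu\le(1-\epsilon)\sigma^2/f.$$

On each interval take the normalized eigenfunctions of the penalty on $H_0^r$, extended by zero. Let $\tilde e_l$ enumerate the finitely many of them for which $\tilde a_l=\|\tilde e_l^{(r)}\|<1/\kappa$. They are orthonormal, and their $r$th derivatives are orthogonal. With $\underline\nu_l$ the value of $\underline\nu$ on the interval of $\tilde e_l$, put

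$$p_l=\frac{\underline\nu_l}{N}(1-\kappa\tilde a_l),\qquad s_l^2=\frac{p_l}{\kappa\tilde a_l},\qquad\text{so that}\qquad \frac1{p_l}=\frac N{\underline\nu_l}+\frac1{s_l^2}.$$

The prior is the law of

$$\eta=q+\sum_{b_k>0}x_k\mathcal Iu_k+\sum_lz_l\tilde e_l,$$

whose three parts are independent and are specified as follows.

1. The coefficients of $q$ in $e_1,\ldots,e_r$ are independent, with the squared-cosine density on $[-H,H]$. Here $H$ is so large that $\pi^2H^{-2}\sum\|q_k\|^2\le\epsilon$.
2. The sequence $(x_k)$ is $\sqrt{(1-\epsilon)w}$ times a reference sequence. For $R$ this is the sequence of Lemma A.1. For $R_{\rm lin}$ it has independent $N(0,b_k/\alpha)$ coordinates. In both cases $E\sum x_k^2\le(1-\epsilon)w$ and $\sum b_k^2I_k\le(\mu^2+C\epsilon)/w$.
3. The $z_l$ are independent $N(0,s_l^2)$. This is a localized Pinsker prior, as in Golubev and Nussbaum (1990).

By (A.1) and (3.2),

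$$\sum_l\tilde a_l^2s_l^2\le(1-\epsilon)(L^2-w)+o(1),\qquad \sum_lp_l\ge\{1-2\epsilon-o(1)\}\Big(1+\frac1{2r}\Big)\frac{c_r\nu}{Nh}. \tag{A.2}$$

*Information in the data.* Consider a shift of $\eta$ in the direction $\Gamma\phi/m+g$. Condition on the times of one subject, and let $\mathbf a$ and $\mathbf g$ contain the values of the two summands at those times. Let $V_1$ and $V_2$ be the covariance matrices of the random effects and of the errors. The vector $\mathbf a$ is the covariance of the random effects with $\langle v_i,\phi\rangle/m$. Hence $2c^T\mathbf a-c^TV_1c\le\langle\phi,\Gamma\phi\rangle/m^2$ for every vector $c$, and

$$(\mathbf a+\mathbf g)^T(V_1+V_2)^{-1}(\mathbf a+\mathbf g)=\sup_c\{2c^T(\mathbf a+\mathbf g)-c^T(V_1+V_2)c\}\le\frac{\langle\phi,\Gamma\phi\rangle}{m^2}+\mathbf g^TV_2^{-1}\mathbf g.$$

The information in the whole sample is therefore at most

$$\langle\phi,\Gamma\phi\rangle/m+N\int g^2f/\sigma^2. \tag{A.3}$$

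*The Bayes risk.* For each $k$ we apply the van Trees argument (Gill and Levit, 1995) in the direction

$$g_k=\Gamma\phi_k/m+\sum_lp_l\langle\tilde e_l,\phi_k\rangle\tilde e_l.$$

This direction moves only finitely many prior coordinates: $q$ at velocity $q_k/m$, $x_k$ at velocity $b_k/m$, and $z_l$ at velocity $p_l\langle\tilde e_l,\phi_k\rangle$. Let $S_k$ be the corresponding derivative of the joint log density of parameters and data. For bounded $\hat\eta$, integration by parts gives $E[\langle\hat\eta-\eta,\phi_k\rangle S_k]=\langle g_k,\phi_k\rangle$. Therefore

$$E\langle\hat\eta-\eta,\phi_k\rangle^2\ge2\langle g_k,\phi_k\rangle-ES_k^2,$$

and truncation extends this inequality to all estimators. The likelihood score and the three prior scores are mutually orthogonal. Sum over $k$, using (A.3), Parseval's identity, and $\int\tilde e_l^2f/\sigma^2\le1/\underline\nu_l$. This yields

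$$E\|\hat\eta-\eta\|^2\ge\frac{\operatorname{tr}\Gamma}{m}-\frac{\sum b_k^2I_k+\epsilon}{m^2}+\sum_l\Big\{2p_l-p_l^2\Big(\frac N{\underline\nu_l}+\frac1{s_l^2}\Big)\Big\}.$$

The last sum equals $\sum p_l$. Also $\mu^2/(m^2w)=\mu\kappa/m$, and (3.2) implies

$$\Psi(\mu)=-\frac{\mu\kappa}{m}+\Big(1+\frac1{2r}\Big)\frac{c_r\nu}{Nh}.$$

By (A.2) and (3.3), every estimator thus satisfies

$$E\|\hat\eta-\eta\|^2\ge\operatorname{tr}\Gamma/m+\Psi(\mu)-C\epsilon\rho-o(\rho). \tag{A.4}$$

*Arbitrary estimators.* Here $\sum x_k^2\le(1-\epsilon)w$ surely. By (A.2), the mean of $\|\eta^{(r)}\|^2$ given $(x_k)$ is at most $(1-\epsilon/2)L^2$ for large $m$. The norm $\|\eta^{(r)}\|$ is a Lipschitz function of the standard normal variables $z_l/s_l$, with squared Lipschitz constant

$$\max_l\tilde a_l^2s_l^2\le C/(N\kappa^2)\le Ch.$$

Gaussian concentration gives $P(\eta\notin\mathcal W)\le e^{-c_\epsilon/h}$ for some $c_\epsilon>0$, and $E\|\eta^{(r)}\|^4=O(1)$.

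Since $\eta=q+\mathcal I\eta^{(r)}$, we have $\|\eta\|\le\sqrt rH+\|\eta^{(r)}\|$. Project a given estimator onto the $L^2$ ball of radius $\sqrt rH+L$. On $\{\eta\in\mathcal W\}$ this does not increase the loss. By the Cauchy–Schwarz inequality, the complementary event contributes $O(e^{-c_\epsilon/(2h)})=o(\rho)$ to the Bayes risk of the projected estimator. Hence the right side of (A.4) also bounds $R$ from below.

*Linear estimators.* Let a linear estimator have risk $\mathcal R(\eta)$, with finite supremum $\bar{\mathcal R}$ on $\mathcal W$. Then

$$\{\mathcal R(\eta)+\mathcal R(-\eta)\}/2=\mathcal R(0)+\mathcal Q(\eta),$$

where $\mathcal Q\ge0$ is homogeneous of degree two. Scaling shows that $\mathcal Q(\eta)\le\{\bar{\mathcal R}-\mathcal R(0)\}\|\eta^{(r)}\|^2/L^2$ on all of $H^r$. The prior is symmetric, and (A.2) gives $E\|\eta^{(r)}\|^2\le L^2$ for large $m$. The Bayes risk is therefore at most $\bar{\mathcal R}$, and (A.4) bounds $R_{\rm lin}$.

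Letting $\epsilon\to0$ proves both assertions. ∎

**Lemma A.3** *Under a, b and d, $E\|\tilde\varphi_{ij}-\varphi_i\|^2\to0$ and*

$$\hat\varphi_{ik}=\theta_k+\langle v_i,e_k\rangle+\frac1{n_i}\sum_j\varepsilon_{ij}\frac{e_k(t_{ij})}{f(t_{ij})}+\Delta_{ik},$$

*where $E(\Delta_{ik}\mid v_i)=0$ and $E\Delta_{ik}^2=o(1/n_i)$. The bounds are uniform in $i,j,k$. They also hold for noiseless data $y_{ij}=g(t_{ij})$ with fixed $g\in H^r$.*

**Proof** The pilot error is unchanged when a polynomial of degree below $r$ is added to $\eta$. We may thus assume $\sup|\eta|\le L$. For $r\ge2$, the selected minimal gap $\delta$ satisfies $P(\delta<u)\le(Cu)^{2r}$, so $E\delta^{-2(r-1)}\le C$. Lagrange's formula then gives $E\|\hat q\|^2\le C$. This bound is immediate for $r=1$.

Given $v_i$ and $\hat q$, each average in (2.1) is unbiased for $\langle\varphi_i-\hat q,e_k\rangle$, with variance at most $C(1+\|\varphi_i-\hat q\|^2)/n_i$. Hence

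$$E\|\tilde\varphi_{ij}-\varphi_i\|^2\le Cn_i^{-1/2}+\sum_{k>\sqrt{n_i}}(\theta_k^2+\Gamma_{kk})\to0.$$

The remainder $\Delta_{ik}$ is the average over $j$ of

$$(\varphi_i-\tilde\varphi_{ij})(t_{ij})\,e_k(t_{ij})/f(t_{ij})-\langle\varphi_i-\tilde\varphi_{ij},e_k\rangle.$$

Given $v_i$ and one half of the visits, the terms in the other half are independent and centered, with variance at most $C\|\varphi_i-\tilde\varphi_{ij}\|^2$. Adding the two halves proves the claim. Only upper bounds on $L$, $\gamma$ and $\sigma$ were used, so the noiseless case is included. ∎

**Proof of Theorem 4.2** We bound the risk of the estimators in Section 3.2. Note that $J'/(N\kappa^2)=O(1)$ by (3.3).

*Frequencies above $J$.* Write $Y_k=\theta_k+\xi_k+\zeta_k$, where

$$\xi_k=\frac1N\sum_{i,j}\varepsilon_{ij}\frac{e_k(t_{ij})}{f(t_{ij})},\qquad \zeta_k=\sum_i\frac{n_i}{N}\{\langle v_i,e_k\rangle+\Delta_{ik}\}.$$

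Both are centered, and $E\xi_k^2=\nu_k/N$. The numbers $a_k\Gamma_{kk}$ form the diagonal of the trace-class operator $A\Gamma$, so they are summable. Lemma A.3 gives

$$E{\sum}'\zeta_k^2\le\frac{C}{ma_J}\sum_{k>J}a_k\Gamma_{kk}+o(J'/N)=o(\rho). \tag{A.5}$$

Put $w=L^2+\epsilon-\sum'W_k\theta_k^2$. The squared bias above $J$ is at most $\kappa^2\sum'W_k\theta_k^2+L^2/a_{J'}^2$. With (A.1) and (A.5) we obtain

$$E\sum_{k>J}(\hat\theta_k-\theta_k)^2\le\kappa^2(L^2-w)+\frac{c_r\nu}{Nh}+C\epsilon\rho+o(\rho), \tag{A.6}$$

where $\hat\theta_k=0$ for $k>J'$.

*Consistency of $\hat w$.* The vector $(\xi_k)_{k\le J'}$ is an average of $N$ iid centered vectors. Their coordinates have bounded fourth moments, and their covariance matrix is at most $\sup(\sigma^2/f)$ times the identity. Therefore

$$\operatorname{Var}\Big({\sum}'W_k\theta_k\xi_k\Big)\le\frac{CL^2}{N\kappa^2}\to0,\qquad \operatorname{Var}\Big({\sum}'W_k\xi_k^2\Big)\le\frac C{\kappa^4}\Big(\frac{J'^2}{N^3}+\frac{J'}{N^2}\Big)\to0. \tag{A.7}$$

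Also $\sum'W_k(\nu_k-\nu)/N\to0$. The terms containing $\zeta_k$ are negligible by (A.5) and the Cauchy–Schwarz inequality. Hence $\hat w-w\to0$ in probability, uniformly over $\mathcal W$, and $E\sum'W_kY_k^2=O(1)$.

*Frequencies up to $J$.* Let $\bar v_k=m^{-1}\sum_i\langle v_i,e_k\rangle$. By Lemma A.3, $X_k=\theta_k+\bar v_k+\delta_k$, where $\delta_k$ is centered given the random effects and $E\delta_k^2\le C/N$. Thus

$$E\sum_{k\le J}(X_k-\theta_k)^2\le\operatorname{tr}\Gamma/m+C\epsilon\rho. \tag{A.8}$$

Put $\hat G=G(A_K\mathbf X,\hat w)$. The correction in Step IV changes the risk by

$$\frac2m\sum_{k\le K}E(\bar v_k\hat G_k)+\frac2m\sum_{k\le K}E(\delta_k\hat G_k)+\frac1{m^2}E|\hat G|^2. \tag{A.9}$$

The middle term is $O(m^{-1}N^{-1/2})=O(\kappa^2h^{1/2})=o(\rho)$.

For the first term we must control the dependence between $\hat w$ and $\bar v_k$. Given the times, $\bar v_k$ and the responses are jointly Gaussian, with $\operatorname{Cov}(\bar v_k,y_{ij})=(\Gamma e_k)(t_{ij})/m$. Let $\mathcal D_k$ denote differentiation with respect to the responses in the direction $\{(\Gamma e_k)(t_{ij})\}$. Gaussian integration by parts (Stein, 1981) gives

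$$mE(\bar v_k\hat G_k)=E\,\mathcal D_k\hat G_k=E\big[\nabla_xG_k^T\,A_K\mathcal D_k\mathbf X+\partial_wG_k\,\mathcal D_k\hat w\big],$$

with the derivatives of $G$ evaluated at $(A_K\mathbf X,\hat w)$.

The statistics (2.3) are linear in the responses. So $\mathcal D_kX_l$ and $\mathcal D_kY_l$ are the same statistics computed from noiseless observations of $\Gamma e_k\in H^r$. Lemma A.3 gives $\mathcal D_kX_l\to\Gamma_{lk}$ in mean square, and

$$E{\sum}'W_l(\mathcal D_kY_l)^2\le\sum_{l>J}a_l^2\Gamma_{lk}^2+o\{J'/(N\kappa^2)\}\to0.$$

Since $\mathcal D_k\hat w=-2\sum'W_lY_l\,\mathcal D_kY_l$, the Cauchy–Schwarz inequality yields $E|\mathcal D_k\hat w|\to0$.

Let $x=A_K(\theta_1,\ldots,\theta_K)^T$. Once $J\ge K$, the constraint $\eta\in\mathcal W$ implies $|x|^2\le w$ and $\epsilon\le w\le L^2+\epsilon$. The map $G$ and its derivatives are bounded and uniformly continuous. By (3.4), expression (A.9) therefore equals

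$$m^{-2}\big[2\operatorname{tr}\{D_xG(x,w)B_K\}+|G(x,w)|^2\big]+o(\rho)=-\frac{\mu^2}{m^2w}+o(\rho). \tag{A.10}$$

Add (A.6), (A.8) and (A.10), and use $\kappa^2w+\mu^2/(m^2w)\ge2\mu\kappa/m$. The unknown $w$ drops out:

$$\sup_{\mathcal W}E\|\hat\eta-\eta\|^2\le\operatorname{tr}\Gamma/m+\Phi(h;\mu)+C\epsilon\rho+o(\rho). \tag{A.11}$$

*The linear version.* We have $\operatorname{Cov}\mathbf X=\Gamma_K/m+O(1/N)$. Expanding the square shows that the correction $-\kappa UA_K\mathbf X$ changes the risk by

$$-2\kappa\|B_K\|_1/m+\kappa^2|x|^2+o(\rho). \tag{A.12}$$

Since $|x|^2\le w$, we again obtain (A.11).

In the two versions $\mu$ is within $2\epsilon$ of $\beta$ and of $\alpha$, respectively. Let $\epsilon\to0$ slowly and combine (A.11) with Theorem 4.1. ∎

**Proof of Theorem 4.3** At bandwidths with $h^{2r}\asymp\rho$, the middle term of $\Phi$ is $o(\rho)$ in Case I, and the last term is $o(\rho)$ in Case III. Minimizing the two remaining terms gives (i) and (iii).

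In Case II substitute $h^r=u/m$ to obtain the limit. It is negative exactly when

$$c_r\nu/\lambda<\max_{u>0}\{2\mu u^{1+1/r}-L^2u^{2+1/r}\},$$

and positive when the reverse strict inequality holds. The maximum is attained at $u=(2r+2)\mu/\{(2r+1)L^2\}$, which gives $\lambda^*(\mu)$. The limits in (ii) and (iii) decrease strictly in $\mu$, and $\alpha<\beta$ by Lemma A.1. ∎

**Proof of Theorem 4.4** By compactness, $\|A\Gamma-B_J\|_1\to0$ and $\nu_k\to\nu$ uniformly on $\mathcal G$. Moreover $\beta$ and $\nu$ stay in a compact subset of $(0,\infty)$. The two tails used above, $\sum_{k>J}a_k\Gamma_{kk}$ and $(\sum_{l>J}a_l^2\Gamma_{lk}^2)^{1/2}$, are at most $\|A\Gamma-B_J\|_1$. All remainders in the proof of Theorem 4.2 are therefore uniform on $\mathcal G$. By Lemma A.1, a single $K$ serves in Step I for all of $\mathcal G$.

The estimator then depends on $(\gamma,\sigma)$ only through $\vartheta=(\Gamma_K,\nu)$, which ranges over a compact Euclidean set. Suppose it is built for a value $\vartheta'$ while the true $\vartheta$ lies in a small neighborhood of $\vartheta'$, not depending on $m$. Then (3.4) holds up to an error $\epsilon$. By (3.3), the bound (A.11) holds with $\Psi(\beta)$ in place of $\Phi(h;\mu)$.

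Cover the compact set by finitely many such neighborhoods, with estimators $\hat\eta_p$. Choose smooth nonnegative functions $\chi_p$ with bounded derivatives that sum to one everywhere and are subordinate to the cover on the compact set. We use the estimator

$$\sum_p\chi_p(\hat\vartheta)\hat\eta_p,\qquad\hat\vartheta=(\hat\Gamma_K,\hat\nu),$$

where $\hat\Gamma_K$ is the sample covariance matrix of the vectors $(\hat\varphi_{ik})_{k\le K}$ and

$$\hat\nu=\frac1N\sum_{i,j}\{y_{ij}-\tilde\varphi_{ij}(t_{ij})\}^2/f^2(t_{ij}).$$

Lemma A.3 and the law of large numbers show that $\hat\vartheta$ is uniformly consistent. By the noiseless case of that lemma, $\mathcal D_k\hat\varphi_{il}\to\Gamma_{lk}$ in mean square, and this constant cancels from a sample covariance. Likewise, $\mathcal D_k$ of each residual in $\hat\nu$ tends to zero in mean square. The Cauchy–Schwarz inequality gives $E|\mathcal D_k\hat\vartheta|\to0$.

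The derivation of (A.10) now applies to the correction $m^{-1}\sum_p\chi_p(\hat\vartheta)G_p(A_K\mathbf X,\hat w_p)$, where $G_p$ and $\hat w_p$ belong to $\hat\eta_p$, with $\hat\vartheta$ treated exactly as $\hat w$ was. By convexity of $|\cdot|^2$, its contribution is at most the $\chi_p(\vartheta)$-weighted average of the separate contributions, plus $o(\rho)$. The coefficients with $K<k\le J$ are the same for all $p$.

Above $J$ the loss is at most $\sum_p\chi_p(\hat\vartheta)\ell_p$, where $\ell_p$ is the loss of $\hat\eta_p$ on those frequencies. We have $\ell_p\le C(\rho+\sum'\xi_k^2+\sum'\zeta_k^2)$. By (A.5) and the variance calculation in (A.7), $\ell_p/\rho$ is dominated by a variable bounded in $L^2$ plus one tending to zero in $L^1$. Replacing $\chi_p(\hat\vartheta)$ by $\chi_p(\vartheta)$ thus costs $o(\rho)$ in expectation.

Averaging the bounds (A.11) over $p$ and letting $\epsilon\to0$ slowly completes the proof. ∎

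**Proof of Theorem 4.5** Fix $K$. Use the coefficients $\mathbf X-m^{-1}UA_K\mathbf X$ for $k\le K$, then $X_k$ for $K<k\le m^{1/r}$, and zero afterwards. Lemma A.3 and the expansion (A.12) do not require assumption c. The omitted frequencies and the errors $\delta_k$ together contribute at most $Cm^{-2}$, with $C$ independent of $K$. Hence

$$\limsup m^2(R_{\rm lin}-\operatorname{tr}\Gamma/m)\le C+L^2-2\|B_K\|_1.$$

The operator $A\Gamma$ is bounded by the closed graph theorem, and $B_K\to A\Gamma$ strongly. Lower semicontinuity of the trace norm gives $\|B_K\|_1\to\infty$. ∎
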